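# Maintaining Bloom Signatures on Changing Graphs at Optimal Update Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Bloom signatures hash the $k$-hop neighborhood of each node into $n$ bits, from which pairwise features for link prediction are recovered. They are computed offline, although the graphs they describe keep changing, and one edge can lie in the $k$-hop neighborhood of every node. We ask how many signature bits one edge can change. For fixed $k$, the worst case over all undirected graphs is
$$\Theta_k\big(n^{\lceil\log_2 k\rceil}\big)$$
in expectation over the hash function. The bound depends on neither the size of the graph nor its degrees, and doubling the number of hops costs only one factor of $n$. It follows from a Kraft-type inequality for balls in arbitrary graphs. We also give a data structure that keeps all signatures exact under edge insertions and deletions in expected time of the same order, which is optimal when signatures are stored explicitly. In contrast, sketches that estimate neighborhood sizes at all scales, including those of BUDDY, must change at a constant fraction of all nodes on some updates once $k\ge3$. With no limit on the number of hops, the worst case for Bloom signatures is still finite and equals $n^{(1/2+o(1))\log_2 n}$.

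## 1 Introduction

Link prediction underlies recommender systems, knowledge graph completion and the analysis of biological networks. Accurate models use pairwise structural features, such as the overlap between the multi-hop neighborhoods of two nodes. Computing these for every candidate link is expensive, so scalable models store one sketch per node and combine two sketches at query time. BUDDY [3] uses MinHash and HyperLogLog for this purpose. Zhang et al. [18] use the *Bloom signature*, an $n$-bit Bloom filter with one hash function, and report better estimates at the same memory budget.

These models rely on computing the sketches once, but deployed graphs gain and lose edges. Zhang et al. list this among their limitations: a deletion forces nearby signatures to be recomputed, and they leave improvements to future work. Next to a hub, the nearby signatures can be all of them.

Two lines of work bear on this problem. **Dynamic sketches** let a single set lose elements [4, 7, 11], or track approximate 2-hop neighborhoods under insertions [1]. **Dynamic distance algorithms** support many hops and deletions, with update time polynomial in the number $N$ of nodes [2, 6, 8]. Neither line determines how much of the signature table has to change, and to our knowledge this question has not been asked.

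There is reason to hope that little changes. The signature of a large neighborhood consists of ones and does not react to one more edge. The standard hitting-set argument therefore confines the changes to paths through nodes of degree $O(n\log N)$, which gives the bound $(n\log N)^{O(k)}$. We show that the true exponent is logarithmic in $k$, that $N$ plays no role, and that an algorithm can attain the bound.

The contributions are the following.

- We determine the worst-case expected number of bits that one edge changes. It is $\Theta_k(\min\{n^{\lceil\log_2k\rceil},Nn\})$ (Theorems 3.3 and 4.1). For the 2-hop signatures used in [18], it is at most $4n$ over the entire table.
- We maintain all signatures exactly in expected time $O_k(n^{\lceil\log_2k\rceil})$ per insertion or deletion (Theorem 3.5). A capped variant has a deterministic worst-case bound (Proposition 3.6).
- We show that the logarithmic exponent is unavoidable for any node sketch that estimates neighborhood sizes (Theorem 4.2), and we determine the worst case when $k$ is unbounded (Theorem 4.3).

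## 2 Preliminaries and Related Work

**Notations.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $N$ nodes and shortest path distance $d$. The $i$-hop neighborhood, or *ball*, of $x$ is $\mathcal N^i(x)=\{w:d(x,w)\le i\}$. It contains $x$. A hash function $\mathcal H:\mathcal V\to[n]$ is *$t$-independent* if its values on any set of at most $t$ nodes are independent and uniform. It is *fully random* if this holds for all $t$. Throughout, $k\ge2$ and
$$p=\lceil\log_2k\rceil,\qquad K=(pn)^p .$$
Constants in $O_k,\Omega_k,\Theta_k$ depend only on $k$.

**Bloom Signature.** Following [18], the level-$i$ signature $\mathbf s^i_x\in\{0,1\}^n$ is the indicator vector of $\mathcal H(\mathcal N^i(x))$. We work with its set of zeros,
$$Z^i_x=[n]\setminus\mathcal H(\mathcal N^i(x)),$$
and call the signature *saturated* if $Z^i_x=\emptyset$.

**Edge Updates.** An update inserts or deletes an edge $uv$. Superscripts $-$ and $+$ refer to the graph without and with this edge, whichever comes first in time. Unless stated otherwise, the graph and the updates are chosen independently of $\mathcal H$.

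**Definition 2.1.** The *flip count* of an update is the number of level-$k$ bits that it changes:
$$F_k=\sum_{x\in\mathcal V}\big|Z^{k,-}_x\setminus Z^{k,+}_x\big| .$$

**Neighborhood Sketches.** Sketching all balls of a graph by propagation goes back to Cohen [5]. Graph DNA [17] encodes multi-hop neighborhoods of a static graph by Bloom filters. Counting and deletable Bloom filters [7, 11] and dynamic MinHash [4] support deletions from one set. This handles one hop, where an edge changes only two sets. The closest work on several hops is that of Becchetti et al. [1], who lazily maintain approximate 2-hop neighborhoods under insertions. The flip count is a worst-case analogue of the average sensitivity of Varma and Yoshida [16].

**Dynamic Graph Algorithms.** We borrow three ideas. Random samples hit all large balls, as in distance oracles [15]. Balls of bounded size can be computed by doubling the radius [14]. Products of relations can be maintained by counting witnesses, as in dynamic transitive closure [6, 8, 9]. Algebraic methods also maintain bounded distances [2, 12], in time polynomial in $N$. The new ingredients here are Lemma 3.1 and a choice of witnesses whose cost that lemma bounds tightly.

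## 3 Bloom Signatures under Edge Updates

### 3.1 Break Down an Edge Update

Let $r(x)=\min\{d^-(x,u),d^-(x,v)\}$. Let $v_x\in\{u,v\}$ be the endpoint farther from $x$ in $\mathcal G^-$, with ties broken arbitrarily. A path from $x$ takes at least $r(x)$ steps before it crosses $uv$. At level $i$ there are therefore three kinds of nodes.

- If $r(x)\ge i$, the ball $\mathcal N^i(x)$ does not change.
- If $r(x)=i-1$, we call $x$ **outer**. The edge can only be the last step of a path, so the ball gains at most the node $v_x$.
- If $r(x)\le i-2$, we call $x$ **inner**. Its ball may gain many nodes.

There can be $\Omega(N)$ inner or outer nodes. Only those with small balls are likely to have a zero that can flip, so we need to count those.

### 3.2 Count Small Neighborhoods via a Kraft Inequality

A node can belong to any number of small balls. The center of a star, for example, belongs to the 1-hop ball of every leaf. The next lemma shows that this requires the node to lie on the boundary of those balls (proof in Appx. A.1).

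**Lemma 3.1.** *Let $\sigma\ge1$, $q\ge0$ and $\sigma\le i\le\sigma2^q$ be integers. For every node $u$ of every undirected graph,*
$$\sum_{x:\ d(x,u)\le i-\sigma}|\mathcal N^i(x)|^{-q}\le1 .$$

As in Kraft's inequality for prefix codes, each term is at most the probability that one random process ends at $x$. Here the process makes $q$ jumps of doubling radius.

Apply the lemma in $\mathcal G^-$ to both endpoints, with $\sigma=1$ and with $\sigma=2$. Writing $\beta_x=|\mathcal N^{i,-}(x)|$, we obtain for $1\le i\le2^q$
$$\sum_{x\text{ inner or outer}}\beta_x^{-q}\le2,\qquad\sum_{x\text{ inner}}\beta_x^{-(q-1)}\le2. \tag{1}$$
Inner nodes exist only when $i\ge2$, and hence $q\ge1$.

### 3.3 Bound the Number of Flipped Bits

The following tail bounds supply the powers that appear in Eq. (1).

**Lemma 3.2.** *Let $\mathcal H$ be $(2p+1)$-independent. For every nonempty $S\subseteq\mathcal V$ and every node $w$,*
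$$\mathbb E\,\big|[n]\setminus\mathcal H(S)\big|\le K|S|^{1-p},\qquad\Pr[\mathcal H(w)\notin\mathcal H(S)]\le K|S|^{-p}.$$

An inner node can flip all of its zeros, while an outer node flips at most one. The two exponents in Eq. (1) compensate for this difference exactly (proofs in Appx. A.1).

**Theorem 3.3.** *If $\mathcal H$ is $(2p+1)$-independent, then every update of every graph satisfies*
$$\mathbb E\,F_k\le4(pn)^p .$$
*If $\mathcal H$ is fully random and $0<\delta\le1/e$, then $F_k\le4e\,(pn\ln\frac1\delta)^p$ with probability at least $1-\delta$.*

Thus an edge flips $O(n)$ bits for two hops, $O(n^2)$ bits for three or four hops, and $O(n^3)$ bits for five to eight hops.

### 3.4 Maintain Signatures by Counting Zeros

A small flip count does not by itself give a fast update. After a deletion, we must decide whether another path still supports each bit. A deletion can also shrink a huge ball to a small one, whose contents are then needed at once.

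We address both problems by splitting each radius in half and counting the midpoints at which a bit is *zero*. Saturated midpoints contribute nothing to these counts, so large balls never need to be enumerated.

Let $h=2^{p-1}$, so that $h<k\le2h$. We store $Z^i_x$ for $1\le i\le k$. For $1\le i\le h$ we also store the unsaturated balls,
$$D^i_x=\begin{cases}\mathcal N^i(x)&\text{if }Z^i_x\ne\emptyset,\\ \emptyset&\text{otherwise.}\end{cases}$$
For each level $2\le i\le k$, put $a=\lceil i/2\rceil$ and $b=\lfloor i/2\rfloor$, and keep the counters
$$z_i(x,j)=\#\{y:(x,j)\in D^b_y\times Z^a_y\},\qquad c_i(x,w)=\#\{y:(x,w)\in D^b_y\times D^a_y\}. \tag{2}$$
The counters $c_i$ are kept only for $i\le h$. We call the two products in Eq. (2) the *rectangles* of $y$.

**Lemma 3.4.** *For $2\le i\le k$:*

1. *$j\in Z^i_x$ if and only if $j\in Z^b_x$ and $z_i(x,j)=|D^b_x|$.*
2. *If $Z^i_x\neq\emptyset$, then $\mathcal N^i(x)=\{w:c_i(x,w)>0\}$.*

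An update proceeds level by level and adjusts the counters only where a rectangle has changed. We count a dictionary operation as one step. The procedure and its analysis are in Appx. A.2.

**Theorem 3.5.** *Let $\mathcal H$ be $(2p+1)$-independent. All signatures $\mathbf s^i_x$ with $i\le k$ can be kept exact under edge insertions and deletions, with every flipped bit reported, in expected time $O(k(pn)^p)$ for each update. Initializing the empty graph takes time $O(kNn)$. The space is $O(|\mathcal E|+Nn)$ words for $k=2$, and $O(|\mathcal E|+kp^2Nn^3)$ words in expectation in general.*

The bound holds for each update, without amortization. The signatures are correct for every $\mathcal H$, so all estimates computed from them equal those obtained by full recomputation. Removing a node of degree $\Delta$ takes $\Delta$ updates.

**Adaptive Updates.** In a recommender system, future edges may depend on past predictions and hence on $\mathcal H$. For this case, fix an integer $m\ge n$. Define the *capped signature* to be $\mathbf s^i_x$ if $|\mathcal N^i(x)|\le m$, and the all-ones vector otherwise.

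**Proposition 3.6.** *All balls of radius at most $k$ with at most $m$ nodes, and all capped signatures, can be maintained deterministically with $O(km^{p+1})$ dictionary operations per update in the worst case.*

For fully random $\mathcal H$ and $m\ge n\ln(kNn/\delta)$, a union bound shows that capped and true signatures coincide on any fixed graph with probability at least $1-\delta$.

**Complexity Comparison.** Table 1 lists the worst-case cost of one update when every node's sketch is kept current.

| Method | Expected cost of one update |
|---|---|
| Recomputing nearby signatures [18] | $\Omega(N)$ for $k\ge2$ |
| Subgraph sketches [3], any algorithm | $\Omega_k(N)$ for $k\ge3$ (Theorem 4.2) |
| Bloom signatures, search stopped at high degrees | $(n\log N)^{O(k)}$ |
| Bloom signatures, counting zeros | $O_k(n^{\lceil\log_2k\rceil})$ (Theorem 3.5) |
| Bloom signatures, any algorithm, $N\ge n^p$ | $\Omega_k(n^{\lceil\log_2k\rceil})$ (Theorem 4.1) |

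*Table 1: Update costs for explicitly stored sketches.*

## 4 Evaluation of Optimality

We evaluate the bounds by proof rather than by experiment, through three questions (proofs in Appx. A.3 and A.4).

- Can the exponent $\lceil\log_2k\rceil$ be lowered?
- Could a different sketch be much cheaper to update?
- What happens when the number of hops is unbounded?

### 4.1 Tightness of the Exponent

The extremal graphs are trees that branch at exponentially spaced depths. Each leaf sees the siblings of all its ancestors, but its ball ends just before their subtrees branch again. Ball sizes are then sums of the branching factors, weighted by path lengths, while the number of leaves is their product.

**Theorem 4.1.** *Let $N\ge n\ge8k$ and let $\mathcal H$ be 2-independent. Among updates of $N$-node forests:*

1. *some update has $\mathbb E\,F_k=\Omega_k(\min\{n^p,Nn\})$;*
2. *some update changes the level-$k$ signatures of $\Omega_k(\min\{n^p,N\})$ nodes in expectation.*

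Since $F_k\le Nn$, part 1 matches Theorem 3.3 for all these $N$. By part 2, Theorem 3.5 is optimal for explicit signatures when $N\ge n^p$, even if a whole signature could be written in one step. Toggling the same edge repeatedly shows that amortization does not help.

### 4.2 Comparison with Other Sketches

Say that a scheme *counts at scale $m$* if it keeps a label at each node $x$ from which a test distinguishes $|\mathcal N^k(x)|\le m$ from $|\mathcal N^k(x)|\ge2m$ with probability at least $2/3$. The test reads only that label and random bits fixed at the start. Labels may have any length and may depend on the history of updates.

**Theorem 4.2.** *Let $m\ge2k$ and $N\ge4m$. Every scheme that counts at scale $m$ changes $\Omega_k(\min\{m^{p-1},N\})$ labels in expectation on some update.*

An exponent logarithmic in $k$ is therefore inherent in counting. HyperLogLog, and hence the subgraph sketch of [3], counts at scale $\lfloor N/4\rfloor$. For $k\ge3$ it must change at $\Omega_k(N)$ nodes on some update. Bloom signatures avoid this because they saturate. Saturation limits their range as estimators, and some such limit is necessary for an update cost independent of $N$.

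### 4.3 Unbounded Number of Hops

The bound of Theorem 3.3 grows without limit in $k$. The true flip count does not, because long paths themselves fill up a signature.

**Theorem 4.3.** *For fully random $\mathcal H$, let $M(n)$ be the supremum of $\mathbb E\,F_k$ over all graphs, all updates and all $k$. As $n\to\infty$,*
$$\log_2M(n)=\tfrac12(\log_2n)^2+O(\log n\,\log\log n).$$

## 5 Conclusion

One edge changes $\Theta_k(n^{\lceil\log_2k\rceil})$ bits of the $k$-hop Bloom signatures in the worst case, however large the graph and its hubs. Counting zeros at midpoints finds these bits in time of the same order, for both insertions and deletions. Bloom signatures can therefore be kept exact on a changing graph at a cost set by their own parameters. From three hops onward, no sketch that counts at all scales has this property.

## A Deferred Proofs

### A.1 Upper Bounds on the Flip Count

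**Proof of Lemma 3.1.** The terms do not increase with $q$, so we may take the least $q\ge0$ with $i\le\sigma2^q$. Then $\sigma2^t<i$ for $0\le t<q$. Set $Y_0=u$, and for $t=0,\dots,q-1$ draw $Y_{t+1}$ uniformly from $\mathcal N^{\sigma2^t}(Y_t)$.

Fix $x$ with $r=d(u,x)\le i-\sigma$, and fix a shortest path from $u$ to $x$. Let $y_t$ be the node of this path at distance
$$r_t=\min\{r,\ \sigma(2^t-1)\}$$
from $u$. Then $y_0=u$, $y_q=x$ and $y_{t+1}\in\mathcal N^{\sigma2^t}(y_t)$. For $t<q$, every node of $\mathcal N^{\sigma2^t}(y_t)$ has distance from $x$ at most
$$r-r_t+\sigma2^t=\max\{\sigma2^t,\ r+\sigma\}\le i .$$
So this ball has at most $|\mathcal N^i(x)|$ nodes. Hence
$$\Pr[Y_q=x]\ge\Pr[Y_t=y_t\text{ for all }t]\ge|\mathcal N^i(x)|^{-q}.$$
The events $\{Y_q=x\}$ are disjoint, and summing over $x$ proves the lemma. ∎

**Proof of Lemma 3.2.** We use the standard moment method for limited independence (cf. [10, 13]). We claim that for a $2p$-independent $\mathcal H$, a position $j$ and an integer $0\le q\le p$,
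$$\Pr[j\notin\mathcal H(S)]\le(pn/|S|)^q. \tag{3}$$
This is trivial if $q=0$ or $|S|<q$. Otherwise let $\xi_x=1-n\cdot\mathbf 1[\mathcal H(x)=j]$, which has mean $0$ and second moment $n-1$. Let $Q$ be the average of $\prod_{x\in T}\xi_x$ over the $q$-element subsets $T\subseteq S$. Distinct products are orthogonal by $2q$-independence, and $Q=1$ whenever $j\notin\mathcal H(S)$. Therefore
$$\Pr[j\notin\mathcal H(S)]\le\mathbb E\,Q^2=(n-1)^q\Big/\binom{|S|}{q}\le(qn/|S|)^q,$$
which proves Eq. (3).

Summing Eq. (3) over $j$ with $q=p-1$ gives the first bound. The second is trivial if $w\in S$. If $w\notin S$, condition on $\mathcal H(w)$. The values on $S$ remain $2p$-independent, and Eq. (3) with $q=p$ applies. ∎

**Proof of Theorem 3.3.** Classify the nodes at level $k$. By Sec. 3.1,
$$F_k\le\sum_{x\text{ outer}}\mathbf 1[\mathcal H(v_x)\in Z^{k,-}_x]+\sum_{x\text{ inner}}\ \sum_{j\in[n]}\mathbf 1[j\in Z^{k,-}_x]. \tag{4}$$
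Lemma 3.2 and Eq. (1) with $q=p$ give
$$\mathbb E\,F_k\le K\sum_{x\text{ outer}}\beta_x^{-p}+K\sum_{x\text{ inner}}\beta_x^{1-p}\le4K .$$

Now let $\mathcal H$ be fully random and $t=\ln(1/\delta)\ge1$. Each indicator in Eq. (4) has $L^t$ norm at most $e^{-\beta_x/(tn)}$. This is at most $(ptn/\beta_x)^q$ for $0\le q\le p$, because $s^qe^{-s}\le p^q$ for $s>0$. The triangle inequality and the same summation give $\|F_k\|_t\le4(ptn)^p$. Markov's inequality for $F_k^t$ yields $\Pr[F_k>4e(ptn)^p]\le e^{-t}=\delta$. ∎

### A.2 Correctness and Cost of the Data Structure

**Proof of Lemma 3.4.** Since $a+b=i$,
$$\mathcal N^i(x)=\bigcup_{y\in\mathcal N^b(x)}\mathcal N^a(y),\qquad Z^i_x=\bigcap_{y\in\mathcal N^b(x)}Z^a_y. \tag{5}$$
If $Z^a_y\ne\emptyset$, then $Z^b_y\ne\emptyset$ as well, so $D^a_y$ and $D^b_y$ are the true balls. Also, $x\in\mathcal N^b(y)$ if and only if $y\in\mathcal N^b(x)$. Hence
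$$z_i(x,j)=\#\{y\in\mathcal N^b(x):j\in Z^a_y\}.$$
Both sides of claim 1 imply $j\in Z^b_x$, and in that case $D^b_x=\mathcal N^b(x)$. Claim 1 now follows from Eq. (5).

If $Z^i_x\ne\emptyset$, then $Z^a_y\ne\emptyset$ for every $y\in\mathcal N^b(x)$. The support of $c_i(x,\cdot)$ is then the union in Eq. (5), which proves claim 2. ∎

**Proof of Theorem 3.5.**

*Storage.* Each set is a dictionary with a linked list. It supports insertion, deletion, membership and size in one step, and enumeration in linear time. The counters $z_i$ are arrays. Each row $c_i(x,\cdot)$ is a dictionary of its nonzero entries. The bit array $\mathbf s^i_x$ is changed together with $Z^i_x$. During an update, we record the elements added to and removed from each set.

*Procedure.* At level 1 we keep the adjacency lists and the number of nodes of $\mathcal N^1(x)$ with each hash value. An update takes constant time, plus the time to write the changes to $D^1_u$ and $D^1_v$. Then we process $i=2,\dots,k$ in order.

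1. For each $y$ with a changed set at level $a$ or $b$, adjust $z_i$ on the symmetric difference of its old and new rectangle. Do the same for $c_i$ if $i\le h$.
2. Apply the test of Lemma 3.4(1) to each pair $(x,j)$ whose counter was adjusted. For each $x$ whose $D^b_x$ or $Z^b_x$ changed, also apply it to every $j\in Z^{b,-}_x$. This set is the union of the old and new $Z^b_x$.
3. If $i\le h$, update the sets $D^i_x$. If $Z^i_x$ became empty, erase $D^i_x$. If it became nonempty, copy the support of $c_i(x,\cdot)$. If it stayed nonempty, apply the changes that step 1 made to this support.

Step 2 examines every pair for which the outcome of the test can change. Correctness follows from Lemma 3.4 by induction on $i$.

*Work.* The identity
$$(P\times Q)\setminus(P'\times Q')=\big((P\setminus P')\times Q\big)\cup\big((P\cap P')\times(Q\setminus Q')\big)$$
lets us list a difference of rectangles in time linear in its size plus the number of recorded changes to the factors. A product with an empty factor is skipped. For $1\le b\le a\le h$, define
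$$\begin{aligned}
W_a&=\sum_{y:\ r(y)\le a-1}|Z^{a,-}_y|,\\
R_{a,b}&=\sum_y\big|(D^{b,-}_y\times Z^{a,-}_y)\,\triangle\,(D^{b,+}_y\times Z^{a,+}_y)\big|,\\
C_{a,b}&=\sum_y\big|(D^{b,-}_y\times D^{a,-}_y)\,\triangle\,(D^{b,+}_y\times D^{a,+}_y)\big|.
\end{aligned}$$
The sets $Z^a_y$ undergo at most $W_a$ changes in total. The sets $D^a_y$ undergo at most $R_{a,a}$ changes, because $D^a_y\neq\emptyset$ implies $Z^a_y\ne\emptyset$. So the work at each level is $O(1)$ plus a constant multiple of a bounded number of these quantities. Moreover, $C_{a,b}$ occurs only for levels $2\le i\le h$, where $a\le h/2=2^{p-2}$. It suffices to show that each quantity that occurs has expectation $O(K)$.

Classify the nodes at level $a$. Only inner and outer nodes contribute. For such a node $y$, write
$$\beta=|\mathcal N^{a,-}(y)|,\quad\beta'=|\mathcal N^{a,+}(y)|,\quad\zeta=|Z^{a,-}_y|,\quad\zeta'=|Z^{a,+}_y|,\quad\chi=\mathbf 1[\mathcal H(v_y)\in Z^{a,-}_y].$$
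Then $\beta'\ge\beta$, and Lemma 3.2 gives
$$\mathbb E\,\zeta\le K\beta^{1-p},\qquad\mathbb E\,\zeta'\le K(\beta')^{1-p},\qquad\mathbb E\,\chi\le K\beta^{-p}.$$

*Bound on $W_a$.* Since $a\le2^{p-1}$, Eq. (1) with $q=p-1$ gives $\mathbb E\,W_a\le2K$.

*Bound on $R_{a,b}$.* In either graph, $D^b_y\times Z^a_y=\mathcal N^b(y)\times Z^a_y$.

- If $y$ is outer, the first factor gains at most one node and the second loses at most $\chi$ elements. The contribution is at most $\zeta+\beta\chi$, with expectation at most $2K\beta^{1-p}$.
- If $y$ is inner, then $a\ge2$ and so $p\ge2$. The contribution is at most $\beta\zeta+\beta'\zeta'$, with expectation at most $2K\beta^{2-p}$.

Eq. (1) with $q=p-1$ gives $\mathbb E\,R_{a,b}\le8K$.

*Bound on $C_{a,b}$ for $a\le2^{p-2}$.*

- Let $y$ be outer. If $\zeta=0$, both rectangles are empty. If $\zeta'>0$, each factor gains at most one node, so at most $2\beta+1\le3\beta\zeta$ pairs change. If $\zeta>0=\zeta'$, then $\chi=1$ and at most $\beta^2$ pairs change. The contribution is thus at most $3\beta\zeta+\beta^2\chi$, with expectation at most $4K\beta^{2-p}$.
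- If $y$ is inner, then $a\ge2$ and so $p\ge3$. The contribution is at most $\beta^2\zeta+(\beta')^2\zeta'$, with expectation at most $2K\beta^{3-p}$.

Eq. (1) with $q=p-2$ gives $\mathbb E\,C_{a,b}\le12K$. Summing over the levels, the expected update time is $O(kK)$.

*Space and initialization.* The graph and the sets $D^1_x$ take $O(N+|\mathcal E|)$ words. The sets $Z^i_x$ and the arrays take $O(kNn)$ words. For $k=2$ nothing else is stored.

For $p\ge2$, Eq. (3) with $q=2$ shows that a ball with $\beta$ nodes is unsaturated with probability at most $p^2n^3/\beta^2$. If unsaturated, it accounts for $O(\beta^2)$ stored nodes and nonzero entries of the $c_i$. Otherwise it accounts for none. Summing over the at most $kN$ balls gives the space bound. In the empty graph every ball is a single node, so initialization takes $O(kNn)$ steps. ∎

**Proof of Proposition 3.6.** Call a ball *small* if it has at most $m$ nodes. Redefine $Z^i_x$ as $\{*\}$ if $\mathcal N^i(x)$ is small and as $\emptyset$ otherwise. Keep $D^i$ and both counters of Eq. (2) at all levels up to $k$. Level 1 is read off the adjacency lists.

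By Eq. (5), $\mathcal N^i(x)$ is small if and only if three conditions hold: $\mathcal N^b(x)$ is small, $z_i(x,*)=|D^b_x|$, and $c_i(x,\cdot)$ has at most $m$ nonzero entries. Indeed, the first two conditions are necessary, and under them the support of $c_i(x,\cdot)$ is $\mathcal N^i(x)$. Run the procedure above, applying this test to every $x$ with a changed counter or a changed set at level $b$.

The sets of $x$ at a level $i\le2^q$ change only if $x$ is inner or outer and $\beta_x\le m$. By Eq. (1), there are at most $2m^q$ such nodes. Since $a,b\le2^{p-1}$, each level processes $O(m^{p-1})$ rectangles of size at most $m^2$. It then rewrites $O(m^p)$ balls and their capped signatures, in $O(m+n)=O(m)$ steps each. ∎

### A.3 Lower Bounds

Let $\sigma\in\{1,2\}$ and $q=p+1-\sigma$, so that $\sigma2^q=2^p<2k$. Given positive integers $b_0,\dots,b_{q-1}$, build a tree with root $u$ and all leaves at depth $k-\sigma$. For $0\le t<q$, each node at depth $\sigma(2^t-1)$ has $b_t$ children. These depths are less than $k-\sigma$, because $\sigma2^{q-1}<k$. Every other non-leaf node has one child. For $k=\sigma=2$, the tree is the single leaf $u$.

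**Lemma A.1.** *The tree has $\prod_tb_t$ leaves and at most $k\prod_tb_t$ nodes. Every leaf $x$ satisfies*
$$|\mathcal N^k(x)|\le k+\sum_{t<q}\sigma2^t(b_t-1).$$
*Consequently, for $m,N\ge2k$, there is such a tree with at most $N/2$ nodes and $\Omega_k(\min\{m^q,N\})$ leaves, in which every leaf has $|\mathcal N^k(x)|\le m$.*

*Proof.* The counts of leaves and nodes are immediate. The path from $u$ to $x$ has at most $k$ nodes. Any other node is reached by leaving this path at some depth $\sigma(2^t-1)$ and descending $\ell\ge1$ steps. Its distance from $x$ is $k-\sigma2^t+\ell$, so it lies in the ball only if $\ell\le\sigma2^t$. Its depth is then at most $\sigma(2^{t+1}-1)$, and no further branching occurs before that depth. So each of the $b_t-1$ side branches contributes a path of at most $\sigma2^t$ nodes.

The last claim is trivial for $q=0$. Otherwise take every $b_t$ equal to
$$b=\min\big\{\lfloor m/(2k)\rfloor,\ \lfloor(N/(2k))^{1/q}\rfloor\big\}\ge1 .$$
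The ball of a leaf then has at most $k+2k(b-1)\le m$ nodes, and the tree has at most $kb^q\le N/2$ nodes. ∎

In the next two proofs, unused nodes are left isolated.

**Proof of Theorem 4.1.** For part 1, use Lemma A.1 with $\sigma=2$ and $m=n/4$. Add a disjoint star with center $v$ and $\lfloor n/4\rfloor$ nodes in total, and insert $uv$. The ball of each leaf of the tree gains the whole star and then has at most $n/2$ nodes. By 2-independence, each star node has a hash value that is unique within this ball with probability at least $1/2$. Each such node flips a different bit. So each of the $\Omega_k(\min\{n^{p-1},N\})$ leaves has $\Omega(n)$ flips in expectation.

For part 2, use $\sigma=1$ and $m=n/4$, and join $u$ to an isolated node $v$. The ball of each of the $\Omega_k(\min\{n^p,N\})$ leaves gains $v$. With probability at least $3/4$, its bit $\mathcal H(v)$ was zero before. ∎

**Proof of Theorem 4.2.** Use Lemma A.1 with $\sigma=2$. Add a disjoint star with center $v$ and $2m\le N/2$ nodes, and insert $uv$. The ball of each leaf of the tree grows from at most $m$ nodes to at least $2m$ nodes. With probability at least $1/3$, the test at that leaf is correct both before and after the insertion. Its two answers then differ, so the label has changed. Summing over the leaves proves the theorem. ∎

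### A.4 Unbounded Number of Hops

Logarithms in this section are to base 2.

**Lemma A.2.** *Let $m\ge4$ and $L=\log m$. For a node $u$, let $X$ be the set of nodes $x$ in its component with $|\mathcal N^{d(x,u)+1}(x)|\le m$. Then $|X|\le2^{L^2/2+O(L\log L)}$.*

*Proof.* If $x\in X$ and $y$ lies on a shortest path from $u$ to $x$, then $\mathcal N^{d(y,u)+1}(y)\subseteq\mathcal N^{d(x,u)+1}(x)$, so $y\in X$. For $a\ge1$, let layer $a$ consist of the nodes of $X$ at distance $a-1$ from $u$, and let $f(a)$ be its size. Then $f(1)\le1$. Also $f(a)=0$ for $a>m$, because the ball of a node in layer $a$ contains a path with $a$ nodes.

Every node in layers $a,\dots,2a$ lies in $\mathcal N^a(y)$ for some $y$ in layer $a$. Hence
$$\sum_{a'=a}^{2a}f(a')\le m\,f(a). \tag{6}$$

Put $\varepsilon=1/L$ and $c=\log(2-\varepsilon)$, so that $1-\varepsilon\le c\le1$. Let $a_0=1$, and let $a_{t+1}$ minimize $f$ among the integers of $[(2-\varepsilon)a_t,\,2a_t]$. There are $\lfloor\varepsilon a_t\rfloor+1\ge\varepsilon a_t$ such integers. Thus $a_t\ge2^{ct}$, and Eq. (6) gives $f(a_{t+1})\le mL\,2^{-ct}f(a_t)$. Whenever $f(a_t)>0$, it follows that
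$$\log f(a_t)\le t(L+\log L)-\frac{c\,t(t-1)}2\le\frac{(L+\log L+1/2)^2}{2c}=\frac{L^2}2+O(L\log L).$$
The intervals $[a_t,2a_t]$ cover all positive integers, and only $O(L)$ of them have $a_t\le m$. Summing Eq. (6) over these intervals gives $|X|\le O(Lm)\max_tf(a_t)$. ∎

**Proof of Theorem 4.3.** For the upper bound, suppose that bit $j$ of $\mathbf s^k_x$ flips. Then $k\ge r(x)+1$, so $j\in Z^{r(x)+1,-}_x$. Let $\gamma_x=|\mathcal N^{r(x)+1,-}(x)|$, and let $A(m)$ be the largest possible size of $X$ in Lemma A.2. Grouping the nodes by the nearer endpoint and by $t=\lceil\gamma_x/n\rceil$ gives
$$\mathbb E\,F_k\le n\sum_{x:\ r(x)<\infty}e^{-\gamma_x/n}\le2n\sum_{t\ge1}A(tn)\,e^{-(t-1)} .$$
For $t\le\log^3n$, Lemma A.2 gives $\log A(tn)\le\frac12\log^2n+O(\log n\log\log n)$. For $t>\log^3n$ and large $n$, it gives $\log A(tn)=O(\log^2n+\log^2t)\le t/2$, so these terms sum to $O(1)$. This proves the upper bound.

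For the lower bound, take $p=\lfloor\log n\rfloor$ and $k=2^p$. Use the tree of Lemma A.1 with $\sigma=1$ and $b_t=2^{p-t}$. It has $2^{p(p+1)/2}$ leaves, and the ball of each has at most $(p+1)2^p\le(p+1)n$ nodes. Join $u$ to an isolated node $v$. Each leaf flips bit $\mathcal H(v)$ with probability at least $(1-1/n)^{(p+1)n}\ge4^{-(p+1)}$. Therefore $\log\mathbb E\,F_k\ge\frac12\log^2n-O(\log n)$. ∎

## B Limitations

**Explicit Storage.** The optimality of Theorem 3.5 concerns structures that keep the signature table current or report its changes. One could instead store only the graph and compute each requested signature by a breadth-first search that stops at saturation. For fully random $\mathcal H$, this takes $O(n^2\log^2n)$ expected time per query. We do not determine the trade-off between these two extremes.

**Space and Typical Cost.** The counters take considerably more memory than the signatures, and we have not implemented the data structure. Typical updates may also flip far fewer bits than the worst case. Every bit equal to one has a witness path of at most $k$ edges, so deleting a uniformly random edge flips at most $kNn/|\mathcal E|$ level-$k$ bits on average.

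**Hash Functions.** The upper bounds assume $(2p+1)$-independence. For two hops this is 3-independence, whereas [18] assumes pairwise independence. We do not know the least independence that suffices. An adversary who knows $\mathcal H$ can force about $N/n$ flips at $k=2$, by attaching a node with a new hash value to the center of a star whose nodes share one hash value. Proposition 3.6 uses a cap for this reason.

**Directed Graphs.** The results need undirected edges. If all other nodes point to $u$, then one new arc from $u$ changes $\Omega(N)$ signatures of 2-hop out-neighborhoods in expectation.
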